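# WEAK ASYMPTOTIC LIMIT-PERIODICITY OF NONEXPANSIVE MAPPINGS WITH A FIXED POINT IN REAL $\ell_p$, $1\le p<\infty$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive self-mapping, with a fixed point, of a subset $C$ of the real space $\ell_p$. Suppose either that $1\le p<\infty$, $p\neq2$ and $C$ is a nonexpansive retract of $\ell_p$ (for instance $\ell_p$ itself), or that $1<p<\infty$ is not an even integer and $C$ is closed and convex. We prove that every orbit of $T$ is weakly (weak\* if $p=1$) asymptotic to an orbit which is a uniform limit of periodic sequences. If $p>1$, every coordinate of every orbit is asymptotically periodic. No compactness or asymptotic regularity is assumed. It follows that all orbits converge weakly (weak\* if $p=1$) exactly when every periodic point of $T$ is fixed. These conclusions fail for $p=2$, and they fail on general convex sets for every even $p$. We give applications to Mann's iteration for Lipschitzian pseudocontractions, to systems of variational inclusions, and to nonlinear Markov operators on a countable set.

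**Keywords.** Nonexpansive mapping; Picard iteration; Asymptotic periodicity; Pseudocontractive mapping; System of variational inclusions; Sequence space.

## 1. Introduction

Let $C$ be a nonempty subset of a real Banach space $E$, and let $T:C\to C$ be nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. Suppose that its fixed point set $\mathrm{Fix}(T)$ is nonempty. The simplest way to look for a fixed point is the Picard iteration

$$x_{n+1}=Tx_n\quad\forall n\ge0. \tag{1.1}$$

Many problems lead to such a mapping. For example, for accretive operators $A_i,B_i$, the general system of variational inclusions (GSVI)

$$0\in\zeta_1(A_1y+B_1x)+x-y,\qquad 0\in\zeta_2(A_2x+B_2y)+y-x \tag{1.2}$$

is the fixed point problem for $G=J^{B_1}_{\zeta_1}(I-\zeta_1A_1)J^{B_2}_{\zeta_2}(I-\zeta_2A_2)$, where $J^B_\lambda=(I+\lambda B)^{-1}$.

Ceng, Naraghirad, Wen and Yao [6] studied (1.2) in uniformly convex, $q$-uniformly smooth spaces such as $\ell_p$, $1<p<\infty$. They imposed two constraints: an inclusion $0\in(A+B)x$, and the common fixed point problem for Lipschitzian pseudocontractions $S_n$. They proved strong convergence of the scheme

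$$\begin{cases}u_n=G(s_nx_n+(1-s_n)Gx_n),\\ x_{n+1}=(1-\zeta)S_nx_{n+1}+\zeta J^B_{\lambda_n}(\alpha_nf(u_n)+(1-\alpha_n)u_n-\lambda_nAu_n),\end{cases} \tag{1.3}$$

in which $G$ is averaged and $S_n$ is treated implicitly. Hilbert space explains both precautions. There a plane rotation defeats (1.1), and Mann's explicit iteration can fail for a Lipschitzian pseudocontraction [7]. This suggests asking what can actually go wrong without such precautions in the other spaces $\ell_p$.

The general theory gives conditional answers. In $\ell_p$, $1<p<\infty$, with $C$ closed and convex, Opial [15] proved that (1.1) converges weakly if $x_{n+1}-x_n\to0$. Baillon's ergodic theorem [2], as extended by Bruck [4] and Reich [16], gives weak convergence of the Cesàro means. Neither result describes an orbit that fails to converge.

Much more is known in finite dimensions. Bounded orbits converge to periodic orbits in $\ell_1^d$ (Akcoglu and Krengel [1]), and also for nonexpansive mappings of all of $\ell_p^d$, $1<p<\infty$, $p\ne2$ (Sine [19]). Lemmens and van Gaans [12] extended this to strictly convex finite-dimensional spaces with no $1$-complemented Euclidean plane. Sine also treated certain mappings of infinite-dimensional $L_p$ spaces. See Glück [11] for linear semigroups and Duvall and Sontag [9] for finite-dimensional flows.

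The finite-dimensional proofs study an isometry on a compact limit set. Without compactness a second obstruction appears. Let $\mu$ be an atomless probability measure on the circle whose Fourier coefficients do not tend to zero. Multiplication by $z$ on $L_2(\mu)$ has no nonzero precompact orbit, yet the orbit of $1$ does not converge weakly. For Markov chains on a countable set, this behaviour is excluded by the renewal theorem of Kolmogorov and of Erdős, Feller and Pollard [10].

In this paper we exclude both obstructions for nonlinear mappings of real $\ell_p$, under either of the following hypotheses:

- **(H1)** $1\le p<\infty$, $p\ne2$, and $C$ is a nonexpansive retract of $\ell_p$;
- **(H2)** $1<p<\infty$, $p$ is not an even integer, and $C\subset\ell_p$ is closed and convex.

Hypothesis (H1) covers the whole space, the positive cone and order intervals. We show that, if $\mathrm{Fix}(T)\neq\emptyset$, then for each $x\in C$ there is an orbit $(c_n)$, a uniform limit of periodic sequences, such that $T^nx-c_n\to0$ coordinatewise (Theorem 3.5). For $p>1$ each coordinate of $(c_n)$ is periodic. Thus nontrivial periodic points are the only obstruction to the coordinatewise convergence of (1.1). To our knowledge, this was not previously known for general nonexpansive mappings in infinite dimensions.

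The proof borrows several ideas:

- the asymptotic affinity of nonexpansive iterates, from Bruck [4, 5];
- the Plotkin–Rudin equimeasurability principle [17], in the form given by Neyman [14];
- lattice operations on orbits in $\ell_1$, as in Scheutzow [18];
- two-sided limits of shifted sequences, as in the proof of the renewal theorem, and Opial's uniqueness argument.

There are two main new steps. We split every two-sided limit of an orbit into a limit-periodic part and a transient part. We then show that a nonzero transient part would force the orbit to contain arbitrarily many almost disjoint pieces of fixed size.

## 2. Preliminaries

Throughout, $\ell_p=\ell_p(\Gamma)$ is real, $\Gamma$ is finite or countable, and $1\le p<\infty$. We write $u_n\rightharpoonup u$ if $(u_n)$ is bounded and $u_n(i)\to u(i)$ for all $i\in\Gamma$. This is weak convergence for $p>1$, and weak\* convergence in $\ell_1=c_0^*$ for $p=1$. Every bounded sequence has a $\rightharpoonup$-convergent subsequence, and the norm is lower semicontinuous for this convergence. Approximating $u-z$ by finitely supported vectors gives the familiar identity

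$$u_n\rightharpoonup u\quad\Longrightarrow\quad\|u_n-z\|^p-\|u_n-u\|^p\to\|u-z\|^p\quad\forall z\in\ell_p. \tag{2.1}$$

A set $C$ is a *nonexpansive retract* of $\ell_p$ if some nonexpansive $R:\ell_p\to C$ fixes every point of $C$.

Let $\widehat{\mathbf Z}$ be the profinite completion of $\mathbf Z$. It is a compact metrizable group, and integers $k_n$ tend to $0$ in $\widehat{\mathbf Z}$ exactly when every positive integer divides $k_n$ for all large $n$. Each element of $\widehat{\mathbf Z}$ is the limit of a sequence of integers tending to $+\infty$.

A sequence $(a_m)_{m\in\mathbf Z}$ in $\ell_p$ is *limit-periodic* if

$$\sup_m\|a_{m+k}-a_m\|\to0\quad\text{as }k\to0\text{ in }\widehat{\mathbf Z}.$$

Equivalently, it is a uniform limit of periodic sequences. Such a sequence extends to a continuous map $\theta\mapsto a_\theta$ on $\widehat{\mathbf Z}$.

For real $s,t$, let $s\sqcap t$ be the median of $s,0,t$. This operation is commutative and associative, and

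$$2|s\sqcap t|=|s|+|t|-|s-t|,\qquad |s\sqcap t\sqcap t'|=\min\{|s\sqcap t|,|s\sqcap t'|\}. \tag{2.2}$$

We apply it to vectors coordinatewise.

**Lemma 2.1.** *For $w,v_1,\dots,v_K\in\ell_p$,*

$$\sum_{k=1}^K\big(\|w\|^p-\|w-v_k\|^p\big)\le p\|w\|^{p-1}\Big(\|w\|+\sum_{k<l}\|v_k\sqcap v_l\|\Big).$$

*Proof.* Work in one coordinate and put $t_k=|w\sqcap v_k|$. Since $|w-v_k|\ge|w|-t_k\ge0$, we have $|w|^p-|w-v_k|^p\le p|w|^{p-1}t_k$. By (2.2),

$$\sum_kt_k\le\max_kt_k+\sum_{k<l}\min\{t_k,t_l\}\le|w|+\sum_{k<l}|v_k\sqcap v_l|.$$

Sum over the coordinates and apply Hölder's inequality. □

**Proposition 2.2** (see [5, Theorem 2.1]). *Let $D$ be a bounded closed convex subset of a uniformly convex space $E$. There is a continuous strictly increasing function $\gamma$ with $\gamma(0)=0$ such that*

$$\gamma\Big(\Big\|V\Big(\sum_j\lambda_jz_j\Big)-\sum_j\lambda_jVz_j\Big\|\Big)\le\max_{j,l}\big(\|z_j-z_l\|-\|Vz_j-Vz_l\|\big)$$

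*for every nonexpansive $V:D\to E$ and every finite convex combination of points $z_j\in D$.*

Let $\mathcal H^s_d$ be the space of continuous $F:\mathbf R^d\to\mathbf R$ such that $F(t\xi)=|t|^sF(\xi)$ for all real $t$. We give it the supremum norm on the unit sphere.

**Proposition 2.3** (see [14]). *If $s\ge1$ is not an even integer, the functions $\xi\mapsto|\langle\alpha,\xi\rangle|^s$, $\alpha\in\mathbf R^d$, span a dense subspace of $\mathcal H_d^s$.*

**Proposition 2.4** (see [3, 13]). *Let $D\subset\ell_p$ be nonempty, convex and weakly compact (weak\* compact if $p=1$). Then every nonexpansive self-mapping of $D$ has a fixed point.*

## 3. Main Results

In this section (H1) or (H2) holds, and $T:C\to C$ is nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$.

We make two reductions in the proofs. After a translation, $T0=0$. Under (H1) we replace $T$ by $TR$, where $R$ is a nonexpansive retraction onto $C$, and so assume that $C=\ell_p$. This does not change the orbits starting in the original set, and every two-sided orbit of $TR$ lies in that set. In all cases $C$ is now convex and closed under $\rightharpoonup$.

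Fix $x\in C$ and put $x_n=T^nx$. The norms $\|x_n\|$ decrease to a limit $r$.

**Definition 3.1.** A sequence $y=(y_m)_{m\in\mathbf Z}$ is a *limit path with phase* $\theta\in\widehat{\mathbf Z}$ if there are integers $n_k\to+\infty$ such that $n_k\to\theta$ in $\widehat{\mathbf Z}$ and $x_{n_k+m}\rightharpoonup y_m$ for every $m\in\mathbf Z$.

Every sequence of integers tending to $+\infty$ has a subsequence which defines a limit path. We always have $y_m\in C$ and $\|y_m\|\le r$.

**Lemma 3.2.** *Let $p>1$. For all $d\ge1$ and $F\in\mathcal H_d^p$, the following limit exists:*

$$\lim_{n\to\infty}\sum_{i\in\Gamma}F\big(x_{n+1}(i),\dots,x_{n+d}(i)\big). \tag{3.1}$$

*Proof.* The sums in (3.1) are uniformly bounded linear functionals of $F$. It therefore suffices to treat a family of functions with dense span.

Put $z_n(\alpha)=\sum_{j=1}^d\alpha_jx_{n+j}$ and $\Delta=\{\alpha\in[0,1]^d:\sum_j\alpha_j\le1\}$. The mutual distances of $0,x_{n+1},\dots,x_{n+d}$ are nonincreasing in $n$, so they converge. Proposition 2.2, applied to $V=T^{m-n}$, gives

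$$\varepsilon_n:=\sup_{m\ge n}\sup_{\alpha\in\Delta}\|T^{m-n}z_n(\alpha)-z_m(\alpha)\|\to0. \tag{3.2}$$

**Case 1.** Suppose that $p$ is not an even integer. For $\alpha,\alpha'\in\Delta$ and $m\ge n$, (3.2) gives

$$\|z_m(\alpha-\alpha')\|\le\|z_n(\alpha-\alpha')\|+2\varepsilon_n.$$

By homogeneity, $\lim_n\|z_n(\alpha)\|^p$ exists for every $\alpha\in\mathbf R^d$. This is (3.1) for $F=|\langle\alpha,\cdot\rangle|^p$, and Proposition 2.3 applies.

**Case 2.** Suppose that $p\ge4$ is even, so that $C=\ell_p$. We pass to the dual exponent $p'=p/(p-1)\in(1,2)$.

Let $\eta=1/(d+1)$ and $\bar\alpha=(\eta,\dots,\eta)$. Then $\bar\alpha\pm\eta e_j\in\Delta$ for $1\le j\le d$. Given $m\ge n$, $0<t\le1$ and $\|w\|\le1$, define

$$w'=t^{-1}\big[T^{m-n}(z_n(\bar\alpha)+tw)-T^{m-n}z_n(\bar\alpha)\big].$$

Then $\|w'\|\le1$. Apply $T^{m-n}$ to the two points $z_n(\bar\alpha)+tw$ and $z_n(\bar\alpha\mp\eta e_j)$. By nonexpansiveness and (3.2),

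$$\|\eta x_{m+j}\pm tw'\|\le\|\eta x_{n+j}\pm tw\|+2\varepsilon_n. \tag{3.3}$$

The binomial formula and Hölder's inequality give

$$\|u\pm tv\|^p=\|u\|^p\pm pt\langle v,u^{p-1}\rangle+O(t^2),$$

uniformly for bounded $u,v$; powers of vectors are taken coordinatewise. Raise (3.3) to the power $p$ and use both signs. With $\delta_n=\varepsilon_n+\|x_n\|^p-r^p\to0$, we get

$$\big|\langle w',x_{m+j}^{p-1}\rangle-\langle w,x_{n+j}^{p-1}\rangle\big|\le M(t+\delta_n/t),$$

where $M$ does not depend on $n,m,j,t,w$. The vector $w'$ is the same for all $j$. Taking linear combinations and then the supremum over $w$, we obtain

$$\Big\|\sum_j\alpha_jx_{n+j}^{p-1}\Big\|_{p'}\le\Big\|\sum_j\alpha_jx_{m+j}^{p-1}\Big\|_{p'}+M(t+\delta_n/t)\sum_j|\alpha_j|.$$

Take $\liminf_m$, then $\limsup_n$, and let $t\to0$. This shows that (3.1) exists for $F(\xi)=|\sum_j\alpha_j\xi_j^{p-1}|^{p'}$.

The substitution $\xi\mapsto(\xi_j^{p-1})_j$ induces an isomorphism of $\mathcal H_d^{p'}$ onto $\mathcal H_d^p$. By Proposition 2.3 with $s=p'$, these functions $F$ have dense span. □

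**Lemma 3.3.** *Every limit path can be written as $y_m=a_m+b_m$, where $(a_m)$ is limit-periodic and*

$$\lim_{k\to+\infty}\ \sup_{m\in\mathbf Z}\|b_m\sqcap b_{m+k}\|=0. \tag{3.4}$$

*In particular, $b_m\rightharpoonup0$ as $m\to+\infty$. If $p>1$, each sequence $m\mapsto a_m(i)$ is periodic.*

*Proof.* Suppose that $|b_m(i)|\ge\varepsilon>0$ for infinitely many $m$. Then $b_m(i)$ has the same sign for infinitely many of these $m$, which contradicts (3.4). So (3.4) implies $b_m\rightharpoonup0$. We now construct the decomposition.

**Case 1.** Let $p>1$. Call $F:\mathbf R^{\mathbf Z}\to\mathbf R$ *local* if it depends on finitely many consecutive entries and, as a function of these, belongs to some $\mathcal H^p_d$. By Lemma 3.2,

$$\Lambda(F)=\lim_{n\to\infty}\sum_iF\big((x_{n+m}(i))_m\big)$$

defines a positive linear functional on local functions. It is invariant under the shift $(\sigma\pi)_m=\pi_{m+1}$. Put $\pi^i=(y_m(i))_{m\in\mathbf Z}$, a bounded real sequence. Fatou's lemma gives

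$$\sum_iF(\sigma^j\pi^i)\le\Lambda(F)\quad\text{for all }j\in\mathbf Z\text{ and all local }F\ge0. \tag{3.5}$$

Let $\mathcal L$ be the set of lines $\mathbf R\,\sigma^j\pi^i$ with $j\in\mathbf Z$ and $\pi^i\ne0$. It is countable and $\sigma$-invariant. In each $L\in\mathcal L$ choose $u^L$ with $\|u^L\|_\infty=1$, so that $\sigma u^L=\pm u^{\sigma L}$. Define

$$\mu_j(L)=\sum_{i:\ \sigma^j\pi^i\in L}\|\pi^i\|_\infty^p,\qquad\mu(L)=\sup_{j\in\mathbf Z}\mu_j(L).$$

Then $\mu(\sigma L)=\mu(L)>0$, and (3.5) reads $\sum_L\mu_j(L)F(u^L)\le\Lambda(F)$. In particular, each $\mu(L)$ is finite. We claim that

$$\sum_{L\in\mathcal L}\mu(L)|u_0^L|^p\le r^p. \tag{3.6}$$

Take distinct lines $L_1,\dots,L_K$. Choose $N$ so that the restrictions of the $u^{L_l}$ to $[-N,N]$ are nonzero and pairwise nonproportional. Choose continuous functions $\chi_l\ge0$ on the projective space of $\mathbf R^{2N+1}$ such that $\sum_l\chi_l\le1$ and $\chi_l=1$ at the class of $u^{L_l}$. The functions $F_l(\pi)=|\pi_0|^p\chi_l(\pi|_{[-N,N]})$, defined as $0$ when the restriction vanishes, are local. For arbitrary integers $j_1,\dots,j_K$ we have

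$$\sum_l\mu_{j_l}(L_l)|u_0^{L_l}|^p\le\sum_l\Lambda(F_l)\le\Lambda(|\pi_0|^p)=r^p.$$

Taking suprema proves (3.6).

Split $\mathcal L$ into the set $\mathcal L_1$ of lines with finite $\sigma$-orbit and its complement $\mathcal L_2$. If $L\in\mathcal L_1$, then $\sigma^ku^L=\pm u^L$ for some $k\ge1$, so $u^L$ is periodic. If $L\in\mathcal L_2$, the lines $\sigma^mL$ are distinct, and (3.6) gives $\mu(L)\sum_m|u^L_m|^p\le r^p$. In this case $u_m^L\to0$.

Put $a_m(i)=y_m(i)$ if $\pi^i$ is periodic, and $a_m(i)=0$ otherwise. Put $b_m=y_m-a_m$. Since $\mu_m\le\mu$,

$$\|b_m\sqcap b_{m+k}\|^p\le\sum_{L\in\mathcal L_2}\mu(L)\min\{|u_0^L|,|u_k^L|\}^p.$$

So (3.4) follows from (3.6) by dominated convergence. Likewise,

$$\|a_{m+k}-a_m\|^p\le\sum_{L\in\mathcal L_1}\mu(L)|u_k^L-u_0^L|^p. \tag{3.7}$$

Given $\varepsilon>0$, remove finitely many orbits from $\mathcal L_1$ so that the remaining set $\mathcal L'$ satisfies $\sum_{\mathcal L'}\mu(L)|u_0^L|^p\le\varepsilon$. By invariance, the same bound holds with $u_k^L$ in place of $u_0^L$. If $k$ is a multiple of a common period of the finitely many removed sequences, the right side of (3.7) is at most $2^p\varepsilon$. Thus $(a_m)$ is limit-periodic.

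**Case 2.** Let $p=1$, so that $C=\ell_1$. We use level sets in place of lines.

We first show that, for every finite nonempty $K\subset\mathbf Z$, the norms of $v_n=\sqcap_{k\in K}\,x_{n+k}$ converge. Put $\delta_n=\max_{k\in K}\|x_{n+k}\|-r$, and let $v'=T^{m-n}v_n$ with $m\ge n$. For $k\in K$,

$$\|x_{m+k}-v'\|\le\|x_{n+k}-v_n\|=\|x_{n+k}\|-\|v_n\|\le\|x_{m+k}\|+\delta_n-\|v_n\|.$$

Together with $T0=0$, this gives $\|v_n\|-\delta_n\le\|v'\|\le\|v_n\|$. The first identity in (2.2) then gives $\|v'\|-\|v'\sqcap x_{m+k}\|\le\delta_n/2$. By the second identity,

$$\|v_m\|\ge\|v'\sqcap v_m\|\ge\|v'\|-\sum_{k\in K}\big(\|v'\|-\|v'\sqcap x_{m+k}\|\big)\ge\|v_n\|-(1+|K|/2)\delta_n.$$

Since $\delta_n\to0$, the limit of $\|v_n\|$ exists.

Let $\mathcal X$ be the locally compact space of nonempty subsets of $\mathbf Z$, with the topology inherited from $\{0,1\}^{\mathbf Z}$. Write $[K]=\{X\in\mathcal X:K\subset X\}$ and $[m]=[\{m\}]$. For a two-sided sequence $z$ in $\ell_1$, define

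$$X_z(i,t)=\{m\in\mathbf Z:z_m(i)/t>1\},\qquad i\in\Gamma,\ t\ne0.$$

Let $\nu_z$ be the restriction to $\mathcal X$ of the image under $X_z$ of counting measure times Lebesgue measure. Then $\nu_z([K])=\|\sqcap_{k\in K}z_k\|$ for finite nonempty $K$.

Let $\nu_n$ be this measure for the sequence $(x_{n+m})_m$, where $x_j=0$ for $j<0$. We have just shown that $\nu_n([K])$ converges. By inclusion–exclusion, $\nu_n$ converges on every compact open set. By compactness the limit is countably additive on the ring of these sets, so it extends to a $\sigma$-finite Borel measure $\nu$. This measure is translation invariant, and $\nu([0])=r$.

For fixed $i$ and $m$, the indicator of the condition $x_{n_k+m}(i)/t>1$ converges to that of $y_m(i)/t>1$, except possibly at one $t$. Fatou's lemma therefore gives $\nu_y\le\nu$ on compact open sets, and hence on all Borel sets.

We claim that

$$X_y(i,t)\ \text{ is finite or periodic for almost every }(i,t). \tag{3.8}$$

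For $k\ne0$, let $\mathcal M_k=\{X\in\mathcal X:X+k\subset X\}$, a closed translation invariant set. For each $m$, the set $\mathcal M_k\cap[m]$ is contained in $\mathcal M_k\cap[m+k]$, and the two sets have the same finite $\nu$-measure. So $X+k=X$ for $\nu$-almost every $X\in\mathcal M_k$.

Now fix $i$ and the sign of $t$. The nonempty sets $X_y(i,t)$ are totally ordered by inclusion, and so is their closure $\mathcal C$ in $\mathcal X$. Put $\mathcal W=\mathcal C\setminus\bigcup_{k\neq0}\mathcal M_k$. If $X$ and $X+k$ both belong to $\mathcal C$, with $k\ne0$, then $X\in\mathcal M_k\cup\mathcal M_{-k}$. Hence the translates of $\mathcal W$ are pairwise disjoint, and

$$\int_{\mathcal W}|X|\,d\nu(X)=\sum_m\nu(\mathcal W\cap[m])=\sum_m\nu((\mathcal W-m)\cap[0])\le r.$$

Thus $\nu$-almost every member of $\mathcal W$ is finite. Since $\nu_y\le\nu$, (3.8) follows.

Split the integral

$$y_m(i)=\int\operatorname{sgn}(t)\,\mathbf 1_{X_y(i,t)}(m)\,dt$$

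into the part $a_m(i)$ where $X_y(i,t)$ is nonempty and periodic, and the part $b_m(i)$ where it is finite. Using $\nu_y\le\nu$ and the invariance of $\nu$, we obtain

$$\|a_{m+k}-a_m\|\le2\,\nu\{X\in[0]:X\text{ is periodic and }X+k\ne X\}.$$

The number $b_m(i)\sqcap b_{m+k}(i)$ vanishes unless $y_m(i)$ and $y_{m+k}(i)$ have the same sign. When they do, the two sets of $t$ being integrated are nested. Therefore

$$\|b_m\sqcap b_{m+k}\|\le\nu\{X\in[0]:X\text{ is finite and }k\in X\}.$$

Since $\nu([0])<\infty$, dominated convergence shows that $(a_m)$ is limit-periodic and that (3.4) holds. □

**Lemma 3.4.** *Let $(c_n)_{n\in\mathbf Z}$ be a limit-periodic sequence in $C$ with $c_{n+1}=Tc_n$, and let $s=\lim_n\|x_n-c_n\|$. Let $y$ be a limit path with phase $\theta$, defined by $(n_k)$, and put $d_m=y_m-c_{\theta+m}$. Then, for $m\in\mathbf Z$ and $l\ge0$,*

$$\lim_k\|x_{n_k+m}-y_m\|^p=s^p-\|d_m\|^p, \tag{3.9}$$

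$$\|y_{m+l}-T^ly_m\|^p\le\|d_{m+l}\|^p-\|d_m\|^p. \tag{3.10}$$

*Proof.* Since $c_{n_k+m}\to c_{\theta+m}$ in norm, we have $\|x_{n_k+m}-c_{\theta+m}\|\to s$. So (3.9) follows from (2.1). Next, let $k\to\infty$ in

$$\|x_{n_k+m+l}-T^ly_m\|^p\le\|x_{n_k+m}-y_m\|^p.$$

By (2.1) and (3.9), the left side tends to $s^p-\|d_{m+l}\|^p+\|y_{m+l}-T^ly_m\|^p$, and the right side tends to $s^p-\|d_m\|^p$. □

**Theorem 3.5.** *Assume (H1) or (H2), and let $T:C\to C$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. For every $x\in C$ there is exactly one limit-periodic sequence $(c_n)_{n\in\mathbf Z}$ such that*

$$T^nx-c_n\rightharpoonup0\quad(n\to+\infty).$$

*It satisfies $c_n\in C$ and $c_{n+1}=Tc_n$ for all $n$. If $p>1$, then $n\mapsto c_n(i)$ is periodic for every $i\in\Gamma$.*

*Proof.* **Step 1.** *Each limit path produces a limit-periodic orbit.*

Let $y=a+b$ be a limit path with phase $\theta$, defined by $(n_k)$ and decomposed as in Lemma 3.3. Put $c_m=a_{m-\theta}$. This sequence is limit-periodic, and its coordinates are periodic if $p>1$.

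Choose integers $m_j\to+\infty$ with $m_j\to-\theta$ in $\widehat{\mathbf Z}$. Then $y_{m_j+m}\rightharpoonup c_m$ for every $m$. If $k(j)$ increases fast enough, the integers $N_j=n_{k(j)}+m_j$ satisfy

$$N_j\to0\ \text{ in }\widehat{\mathbf Z},\qquad x_{N_j+m}\rightharpoonup c_m\quad\forall m\in\mathbf Z. \tag{3.11}$$

So $c$ is itself a limit path. Apply (3.10) to this path, with the zero orbit as reference:

$$\|c_{m+1}-Tc_m\|^p\le\|c_{m+1}\|^p-\|c_m\|^p.$$

Hence $\|c_m\|$ is nondecreasing. Being limit-periodic, it is constant, and so $c_{m+1}=Tc_m$.

**Step 2.** *This orbit does not depend on the limit path.*

Suppose that $c$ and $c'$ both arise from Step 1. The limits $s=\lim\|x_n-c_n\|$ and $s'=\lim\|x_n-c'_n\|$ exist by nonexpansiveness. Along the sequence (3.11) we have $c_{N_j}\to c_0$, $c'_{N_j}\to c'_0$ and $x_{N_j}\rightharpoonup c_0$. Thus (2.1) gives

$$s'^p=s^p+\|c_0-c'_0\|^p.$$

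Interchanging $c$ and $c'$, we conclude that $c_0=c_0'$. The two orbits then agree on the nonnegative integers, and by density they agree everywhere.

Consequently there is a single orbit $c$ such that every limit path with phase $\theta$ has the form

$$y_m=c_{\theta+m}+b_m,\qquad\text{with }b\text{ satisfying (3.4)}. \tag{3.12}$$

**Step 3.** *In (3.12) we have $b=0$.*

Put $w_n=x_n-c_n$, so that $\|w_n\|$ decreases to $s$. By Lemma 3.4, $\|b_m\|$ is nondecreasing, with limit $\beta\le s$ as $m\to+\infty$. Suppose that $\beta>0$. Choose $\varepsilon>0$ so small that

$$s_1:=(s^p-\beta^p+\varepsilon^p)^{1/p}+3\varepsilon<s.$$

Adding a fixed integer to all $n_k$ shifts the path, so we may assume that $\|b_0\|^p\ge\beta^p-\varepsilon^p$. By (3.10),

$$\|y_m-T^my_0\|\le\varepsilon\quad\forall m\ge0.$$

By (3.9) and the uniform continuity of $c$, all sufficiently large $k$ satisfy

$$\|x_{n_k}-y_0\|\le s_1-2\varepsilon,\qquad\sup_m\|c_{n_k+m}-c_{\theta+m}\|\le\varepsilon.$$

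For each such $k$ and *every* $n=n_k+m$ with $m\ge0$, it follows that

$$\|w_n-b_{n-n_k}\|\le\|T^mx_{n_k}-T^my_0\|+\|T^my_0-y_m\|+\|c_{\theta+m}-c_{n_k+m}\|\le s_1. \tag{3.13}$$

Fix $K\ge1$. Choose $K$ such indices $k_1<\dots<k_K$, put $n=n_{k_K}$, and let $v_j=b_{n-n_{k_j}}$. By (3.4), we can take the numbers $n_{k_j}$ so far apart that $\sum_{j<l}\|v_j\sqcap v_l\|\le1$. Lemma 2.1 and (3.13) give

$$K(s^p-s_1^p)\le\sum_{j=1}^K\big(\|w_n\|^p-\|w_n-v_j\|^p\big)\le p\|w_0\|^{p-1}(\|w_0\|+1).$$

This is impossible for large $K$. Hence $\beta=0$ and $b=0$.

**Step 4.** Every sequence of integers tending to $+\infty$ has a subsequence $(n_k)$ which defines a limit path. Along it, $x_{n_k}-c_{n_k}\rightharpoonup y_0-c_\theta=0$. Therefore $x_n-c_n\rightharpoonup0$.

Finally, any limit-periodic sequence with this property satisfies $x_{n!+m}\rightharpoonup c_m$ for all $m$. This proves uniqueness. □

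Let $\mathrm{Per}(T)=\bigcup_{N\ge1}\mathrm{Fix}(T^N)$. Call $x$ *recurrent* if $T^{n_k}x\to x$ in norm for some $n_k\to\infty$.

**Corollary 3.6.** *Under the hypotheses of Theorem 3.5, put $Qx=c_0$. Then the following hold.*

(i) *$T^{n!}x\rightharpoonup Qx$ for every $x\in C$, and $Q$ is a nonexpansive retraction of $C$ onto the norm closure of $\mathrm{Per}(T)$.*

(ii) *Every orbit is $\rightharpoonup$-convergent if and only if $\mathrm{Per}(T)=\mathrm{Fix}(T)$. In that case all limits are fixed points.*

(iii) *If $(T^nx)$ has a norm convergent subsequence, then $\|T^nx-T^nQx\|\to0$. If $x$ is recurrent, then $x=Qx$ and $T^{n!}x\to x$ in norm.*

(iv) *If $p>1$, then for each $i\in\Gamma$ there is $N_i\ge1$, independent of $x$, such that $\lim_n(T^{nN_i}x)(i)$ exists for all $x\in C$.*

*Proof.* (i) The first assertion was noted in Step 4. It shows that $Q$ is nonexpansive and fixes $\overline{\mathrm{Per}(T)}$ pointwise. Given $x$ and $\varepsilon>0$, choose $N$ with $\|c_{Nj}-c_0\|\le\varepsilon$ for all $j\in\mathbf Z$. With the reductions made at the start of this section, the set

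$$D=\{z\in C:\|z-c_{Nj}\|\le\varepsilon\ \ \forall j\in\mathbf Z\}$$

satisfies the hypotheses of Proposition 2.4 and is invariant under $T^N$. It therefore contains a periodic point, which is within $\varepsilon$ of $Qx$.

(ii) If $\mathrm{Per}(T)=\mathrm{Fix}(T)$, then $Qx$ is fixed by (i), so $(c_n)$ is constant. Conversely, the orbit of a periodic point which is not fixed does not converge.

(iii) The sequence $(c_n)$ is precompact. So a subsequence of $T^nx-c_n$ converges in norm, and its limit must be $0$. Since $\|T^nx-c_n\|$ is nonincreasing, it tends to $0$. If $x$ is recurrent, it is then a norm limit of points $c_n$, which lie in the closed set $Q(C)$. Hence $x=Qx$ and $T^{n!}x=c_{n!}\to x$.

(iv) By strict convexity, $P=\mathrm{Fix}(Q)$ is closed and convex. Since $T^{n!}z\to z$ for $z\in P$, the mapping $T:P\to P$ is an isometry. It is therefore affine, again by strict convexity. By Theorem 3.5, $P$ is the union of the closed sets

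$$P_N=\{z\in P:(T^{n+N}z)(i)=(T^nz)(i)\ \ \forall n\ge0\}.$$

By Baire's theorem, some $P_N$ has nonempty interior in $P$. It is the common zero set of affine functions on the convex set $P$, so $P_N=P$. Take $N_i=N$. □

The next two examples show that the restrictions on $p$ are needed.

**Example 3.7.** Let $p$ be an even integer and $N=p+1$. The sum $\sum_{j=1}^N\cos^p(2\pi j/N-\varphi)$ does not depend on $\varphi$. Hence the vectors $(\cos(2\pi j/N))_{j\le N}$ and $(\sin(2\pi j/N))_{j\le N}$ span a Euclidean plane $C\subset\ell_p$. A rotation of $C$ through an irrational multiple of $\pi$ has no periodic point except $0$, and no other orbit converges. So Theorem 3.5 fails on general closed convex sets for every even $p$. For $p=2$ this plane is also a nonexpansive retract.

**Example 3.8.** For $p=1$ the coordinates of $(c_n)$ need not be periodic. Let $\Gamma=\{0\}\cup\{(k,j):k\ge1,\ 1\le j<2^k\}$. Let $g_k(t)$ be the length of $(-\infty,t]\cap[1-2^{1-k},1-2^{-k}]$. Define

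$$(Tx)(k,1)=g_k(x(0)),\qquad(Tx)(k,j)=x(k,j-1)\ \ (1<j<2^k),\qquad(Tx)(0)=\sum_kx(k,2^k-1).$$

Then $T0=0$, and $T$ is nonexpansive on $\ell_1$ because $\sum_k|g_k(t)-g_k(t')|\le|t-t'|$. Start from the unit vector $e_0$. By induction, a mass $2^{-k}$ travels around the $k$-th loop with period $2^k$. Thus $(T^ne_0)(0)=1-2^{-v(n)}$ for $n\ge1$, where $2^{v(n)}$ is the largest power of $2$ dividing $n$. This orbit is limit-periodic, and its coordinate $0$ takes infinitely many values.

*Remark* 3.9. Theorem 3.5 compares with earlier work as follows.

(i) It extends the convergence theorems of Akcoglu–Krengel [1] and Sine [19], for mappings of the whole space, to infinite dimensions without any compactness assumption. We do not recover the arbitrary domains allowed in [1] or the finite-dimensional bounds on periods.

(ii) The ergodic theorems [2, 4, 16] concern averages, and Opial's theorem [15] requires asymptotic regularity. Under (H1) or (H2), Theorem 3.5 describes the iterates themselves.

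(iii) Norm convergence cannot be claimed, as the shift shows. The theorem also fails in $L_p[0,1]$, as composition with an irrational rotation shows. We do not treat general convex subsets of $\ell_1$, and we do not determine what replaces the theorem on general convex sets when $p\ge4$ is even.

## 4. Some Applications

### 4.1. Application to pseudocontractive mappings

We first treat flows.

**Lemma 4.1.** *Assume (H1) or (H2). Let $(U(t))_{t\ge0}$ be a strongly continuous semigroup of nonexpansive self-mappings of $C$ with a common fixed point. Then, for every $x\in C$, $U(t)x\rightharpoonup z$ as $t\to\infty$ for some common fixed point $z$.*

*Proof.* Let $Q$ be the retraction associated with $U(1)$, and let $a\in Q(C)$. Then $U(n!)a\to a$. Hence, for each $h\geq0$, the nonincreasing function $t\mapsto\|U(t+h)a-U(t)a\|$ is constant.

The trajectory of $a$ is precompact, since $(U(n)a)$ is precompact and $U$ is jointly continuous. Together with the constancy just proved, this shows that $a$ is recurrent for every $U(s)$, $s>0$. By Corollary 3.6(iii), $U(n!s)a\to a$ for every $s>0$. Dominated convergence gives

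$$\frac1{n!}\int_0^{n!}\|U(t)a-a\|\,dt=\int_0^1\|U(n!s)a-a\|\,ds\to0.$$

Now average the inequality $\|U(h)a-a\|\le\|U(t+h)a-a\|+\|U(t)a-a\|$ over $t\in[0,n!]$. It follows that $a$ is a common fixed point.

By Theorem 3.5, $U(n)U(h)x\rightharpoonup QU(h)x$ for every $h\in[0,1]$. Any sequence $t_k\to\infty$ has a subsequence whose fractional parts converge, so every $\rightharpoonup$-cluster point of $U(t)x$ is a common fixed point. If $z,z'$ are two such points, the limits of $\|U(t)x-z\|$ and $\|U(t)x-z'\|$ exist. Then (2.1) forces $z=z'$, as in Step 2 above. □

A mapping $S:C\to C$ is *pseudocontractive* if $F=I-S$ satisfies $\|u-v\|\le\|u-v+h(Fu-Fv)\|$ for all $u,v\in C$ and $h>0$. For $p>1$ this is equivalent to $\langle Su-Sv,J(u-v)\rangle\le\|u-v\|^2$, where $J$ is the normalized duality mapping. We consider steps with

$$\tau_n\in[0,1],\qquad\sum_n\tau_n=\infty,\qquad\sum_n\tau_n^2<\infty. \tag{4.1}$$

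**Theorem 4.2.** *Let $C$ be convex and satisfy (H1) or (H2). Let $S:C\to C$ be a Lipschitzian pseudocontraction with a fixed point. Assume (4.1), and let $(x_n)\subset C$ satisfy*

$$x_{n+1}=(1-\tau_n)x_n+\tau_nSx_n+e_n,\qquad\sum_n\|e_n\|<\infty.$$

*Then $x_n\rightharpoonup x^*$ for some $x^*\in\mathrm{Fix}(S)$. For $1<p<\infty$ and infinite $\Gamma$, this conclusion holds for all closed convex $C\subset\ell_p$ and all such $S$ and $(x_n)$ if and only if $p$ is not an even integer.*

*Proof.* For $x\in C$, successive approximation gives a unique continuous $C$-valued solution of

$$u(t)=e^{-t}x+\int_0^te^{s-t}Su(s)\,ds.$$

Write $U(t)x=u(t)$, so that $u'=-Fu$. By pseudocontractivity, the distance between two solutions has nonpositive left derivative. So $U$ is a nonexpansive semigroup, and its common fixed points are those of $S$.

Let $L$ be a Lipschitz constant of $F$, and let $z\in\mathrm{Fix}(S)$. Then $\|u'(t)\|\le L\|x-z\|$, and therefore

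$$\|U(\tau)x-(x-\tau Fx)\|\le\tfrac12L^2\tau^2\|x-z\|.$$

In particular,

$$\|x-\tau Fx-z\|\le(1+\tfrac12L^2\tau^2)\|x-z\|. \tag{4.2}$$

Hence $(x_n)$ is bounded, and $\eta_n:=\sum_{j\ge n}\|x_{j+1}-U(\tau_j)x_j\|\to0$. For $m>n$ we have

$$\|x_m-U(\tau_n+\dots+\tau_{m-1})x_n\|\le\eta_n.$$

By Lemma 4.1, $U(t)x_n\rightharpoonup z_n\in\mathrm{Fix}(S)$ as $t\to\infty$. Every $\rightharpoonup$-cluster point of $(x_m)$ is therefore within $\eta_n$ of $z_n$, for every $n$. So there is only one cluster point, and it lies in the closed set $\mathrm{Fix}(S)$.

If $p$ is even, take the plane of Example 3.7 and $S=I+\rho$, where $\rho$ is the rotation through $\pi/2$. This is a Lipschitzian pseudocontraction with $\mathrm{Fix}(S)=\{0\}$. With $e_n=0$ we get $\|x_{n+1}\|^2=(1+\tau_n^2)\|x_n\|^2$, so the conclusion fails whenever $x_0\ne0$. □

### 4.2. Application to the constrained GSVI

We return to the problem of [6] in $\ell_p$, $1<p<\infty$, $p\ne2$. Assume the following.

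- $C$ is closed and convex, and $B,B_1,B_2$ are $m$-accretive with domain $C$.
- $A,A_1,A_2:C\to\ell_p$ and $\lambda,\zeta_1,\zeta_2>0$ are such that $I-\lambda A$ and $I-\zeta_iA_i$ are nonexpansive. This holds under the step bounds of [6, Proposition 2.10].
- $S_n:C\to C$ are pseudocontractions with a common Lipschitz constant. They converge pointwise to $S$, and $\mathrm{Fix}(S)=\bigcap_n\mathrm{Fix}(S_n)$.
- $\Omega:=\bigcap_n\mathrm{Fix}(S_n)\cap\mathrm{Fix}(G)\cap(A+B)^{-1}0\neq\emptyset$.

Put $T_\lambda=J^B_\lambda(I-\lambda A)$, so that $\mathrm{Fix}(T_\lambda)=(A+B)^{-1}0$.

**Theorem 4.3.** *In this setting, assume (4.1), and assume that $\sum_n\tau_n\sup_{x\in D}\|S_nx-Sx\|<\infty$ for every bounded $D\subset C$. Then, for every $x_0\in C$, the explicit parallel iteration*

$$x_{n+1}=(1-\tau_n)x_n+\frac{\tau_n}{3}\big(S_nx_n+Gx_n+T_\lambda x_n\big) \tag{4.3}$$

*converges weakly to a point of $\Omega$.*

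*Proof.* The mappings $J^B_{1/n}:\ell_p\to C$ are nonexpansive and converge to the identity on $C$. Their pointwise weak limit along a free ultrafilter is a nonexpansive retraction onto $C$. So (H1) holds.

The mappings $\Phi_n=(S_n+G+T_\lambda)/3$ and $\Phi=(S+G+T_\lambda)/3$ are pseudocontractions with a common Lipschitz constant, and they fix every $z\in\Omega$. Applying (4.2) to $\Phi_n$ shows that $(x_n)$ is bounded. Hence (4.3) is the iteration of Theorem 4.2 for $\Phi$, with summable errors. So $x_n\rightharpoonup x^*\in\mathrm{Fix}(\Phi)$.

Fix $z\in\Omega$. For each $V\in\{S,G,T_\lambda\}$ we have $\langle Vx^*-z,J(x^*-z)\rangle\le\|x^*-z\|^2$. Since $\Phi x^*=x^*$, equality holds in all three cases. Nonexpansiveness and strict convexity then give $Gx^*=T_\lambda x^*=x^*$. It follows that $Sx^*=x^*$, so $x^*\in\Omega$. □

Unlike (1.3), the scheme (4.3) has no implicit equation in $S_n$. In exchange, its convergence is weak and it needs the extra summability assumption.

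### 4.3. Application to nonlinear Markov operators

Let $\ell_1^+$ be the positive cone of $\ell_1$. The next result extends the setting of the diffusion models in [1] from a finite to a countable set of sites.

**Theorem 4.4.** *Let $T:\ell_1^+\to\ell_1^+$ be order preserving, with $\|Tx\|=\|x\|$ for all $x$. Then every orbit is coordinatewise asymptotic to a limit-periodic orbit. Suppose in addition that, for every $i\in\Gamma$,*

$$x\le x'\ \text{ and }\ x(i)<x'(i)\quad\Longrightarrow\quad(Tx)(i)<(Tx')(i). \tag{4.4}$$

*Then every orbit converges coordinatewise to a fixed point.*

*Proof.* An order preserving, mass preserving mapping of $\ell_1^+$ is nonexpansive [8]. Also $T0=0$, and $x\mapsto x^+$ is a nonexpansive retraction onto $\ell_1^+$. So Theorem 3.5 gives the first assertion.

Assume (4.4). Let $a$ be a periodic point, and let $u$ be the coordinatewise minimum of its finite orbit. Then $Tu\le u$, and conservation of mass gives $Tu=u$. If $a(i)>u(i)$ for some $i$, then (4.4) gives $(T^na)(i)>u(i)$ for all $n$, contrary to the definition of $u$. Hence $a=u$ is fixed, and Corollary 3.6(ii) applies. □

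Finally, an irreducible stochastic matrix $(P_{ij})$ on a countable set has a strictly positive subinvariant measure $\varpi$. By Jensen's inequality it acts as a linear contraction on $\ell_3(\varpi)$, which is isometric to $\ell_3$ by a diagonal scaling. Theorem 3.5 then says that each sequence $n\mapsto(P^n)_{ij}$ is asymptotically periodic. This part of the classical limit theorem for Markov chains is thus a linear special case of Theorem 3.5.
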